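# What geometric contractive autoencoders learn from arbitrary distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual of a regularized autoencoder is often read as an estimate of the score. Jang et al. (2023) derived this relation on Riemannian manifolds, assuming a smooth positive density and an optimal reconstruction map with bounded derivatives. We remove both assumptions for their geometric reconstruction contractive autoencoder. On any manifold of bounded geometry, the rescaled residual of every near-minimizer is close to the solution of one linear problem, uniformly over all probability measures. From this we obtain necessary and sufficient conditions for mean-square convergence of the residual and for each rate up to $O(\sigma^2)$, together with the leading bias. The limit is the generalized mean curvature of the data distribution. It equals the score for every density of finite Fisher information, and the intrinsic score plus the mean curvature vector for data on a submanifold. The denoising autoencoder recovers only half of the curvature term, so the known equivalence of the two methods fails for such data.

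## 1 Introduction

Regularized autoencoders carry information about the distribution on which they are trained. Alain & Bengio (2014) showed that, for both the denoising and the reconstruction contractive autoencoder, the residual divided by the regularization weight $\sigma^2$ approximates the score. Jang et al. (2023) introduced coordinate-invariant versions, the GDAE and the GRCAE. Their Theorem 1 extends the relation to Riemannian manifolds, with error $O(\sigma^2)$.

Later analysis has concentrated on denoising. Jaffe et al. (2026) prove a Tweedie formula on compact manifolds and show that the associated denoiser is within $O(\sigma^5)$ of the Bayes risk. For data on a submanifold of a vector space, Rawal (2026) expands the projected denoising target around the intrinsic score, and Chen et al. (2026) find half the mean curvature vector in the score of the smoothed uniform measure. These analyses use the fact that an optimal denoiser is determined point by point. The GRCAE instead solves a nonconvex problem of harmonic map type, and we know of no earlier result on its global minimizers.

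It is also unclear what the residual estimates when there is no density. Take uniform data on the unit circle in $\mathbb R^2$, whose intrinsic score is zero. On the circle, the optimal contractive autoencoder is $r(x)=x/(1+\sigma^2)$, so its rescaled residual tends to $-x$. The rescaled denoising residual tends to $-x/2$.

In this paper we determine the small-$\sigma$ behavior of the GRCAE for every data distribution. Theorem 1 reduces the GRCAE to a linear problem, with constants that do not depend on the distribution. Theorem 2 characterizes convergence and its rates. Theorem 3 gives pointwise expansions to all orders for smooth data and compares the two autoencoders.

Several of our tools are borrowed. Tangent spaces to a measure are due to Bouchitté, Buttazzo & Seppecher (1997); see also Zhikov (2000). The mean curvature of a measure was defined by Bouchitté, Buttazzo & Fragalà (1997), following Allard (1972). Our use of a small range to absorb gradient terms is in the spirit of Jäger & Kaul (1979). Once the problem is linear, the rates follow as in the converse theory of Tikhonov regularization (Neubauer, 1997).

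Section 2 recalls the known relation, Section 3 states our results, and Section 4 works out examples. The proofs are in the appendices.

## 2 Regularized autoencoders for data with a smooth density

Let $\mathcal M$ be a connected, complete, $m$-dimensional Riemannian manifold of *bounded geometry*: its injectivity radius is positive, and the curvature tensor $R$ and each of its covariant derivatives are bounded. All compact manifolds and all homogeneous spaces qualify. The latter include spheres, positive-definite matrices with the affine-invariant metric, and normal distributions with the Fisher metric.

Let $\mu$ be a Borel probability measure on $\mathcal M$. We write $\|\cdot\|$ for the $L^2(\mu)$ norm and use the Hilbert–Schmidt norm for linear maps. The GRCAE minimizes

$$F_\sigma(r)=\int\big(\operatorname{dist}(x,r(x))^2+\sigma^2|dr(x)|^2\big)\,d\mu(x)\tag{1}$$

over $C^1$ maps $r:\mathcal M\to\mathcal M$. The infimum need not be attained, so we work with the optimization gap $\varepsilon_\sigma(r)=F_\sigma(r)-\inf F_\sigma$.

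The GDAE minimizes $E[\operatorname{dist}(r(Y),X)^2]$ over Borel maps. Here $X\sim\mu$ and $Y=\operatorname{Exp}_X\xi$, with $\xi\sim N(0,\sigma^2I)$ in $T_X\mathcal M$.

For either method, the rescaled residual is

$$s_r(x)=\sigma^{-2}\operatorname{Log}_x r(x),$$

where $\operatorname{Log}_xy$ is a Borel choice of a shortest vector that $\operatorname{Exp}_x$ maps to $y$. In coordinates, $r(x)-x=\operatorname{Log}_xr(x)+O(\operatorname{dist}(x,r(x))^2)$. For $\mu=p\,\mathrm{vol}$, Theorem 1 of Jang et al. (2023) therefore reads

$$s_r=\nabla\log p+O(\sigma^2).\tag{2}$$

Its derivation iterates the Euler–Lagrange equation. This requires $p$ to be smooth and positive, and the unknown optimal map to be close to the identity, with derivatives that stay bounded as $\sigma\to0$.

## 3 Regularized autoencoders for arbitrary distributions

### 3.1 Measure-theoretic generalizations of the components

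**Tangent spaces:** Let $\mathcal K$ be the set of $L^2(\mu)$ limits of gradients $\nabla f_n$, where $f_n\in C_c^1(\mathcal M)$ and $\|f_n\|\to0$. It consists of the $L^2$ sections of a measurable field of subspaces (Appendix A.1). Along these subspaces, the derivative of a map can be changed at arbitrarily small cost in its values. Let $P(x)$ be the orthogonal projection onto their complement, the tangent space of $\mu$ at $x$.

**Derivatives:** For $C_c^1$ functions and vector fields put $Df=P\nabla f$, $Dv=(\nabla v)P$, and $\operatorname{div}_\mu v=\langle P,Dv\rangle$. The operator $D$ is closable in $L^2(\mu)$. We denote the domain of its closure by $W$.

**Curvature:** Put $\operatorname{Ric}_\mu v=\sum_iR(v,E_i)E_i$, where $(E_i)$ is an orthonormal basis of the range of $P$. This is the Ricci operator when $P=I$. Its operator norm is at most a constant $\kappa$ depending only on $\mathcal M$. The self-adjoint operator

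$$\mathcal J=D^*D-\operatorname{Ric}_\mu\ \ge\ -\kappa$$

is a weighted version of the Jacobi operator of the identity map (Smith, 1975).

**Generalized score:** A field $H\in L^2(\mu)$ is the *generalized score*, or mean curvature, of $\mu$ if

$$\int\operatorname{div}_\mu\phi\,d\mu=-\int\langle H,\phi\rangle\,d\mu\qquad\text{for all }C_c^1\text{ fields }\phi.\tag{3}$$

It is unique when it exists.

**Linear problem:** For $\sigma^2\kappa\le\frac12$, let $u_\sigma$ be the unique minimizer over $W$ of the coercive quadratic functional

$$\int\Big(|u|^2+2\operatorname{div}_\mu u+\sigma^2\big(|Du|^2-\langle\operatorname{Ric}_\mu u,u\rangle\big)\Big)d\mu.\tag{4}$$

This is score matching (Hyvärinen, 2005) with a Sobolev penalty. It is well posed even when $H$ does not exist.

### 3.2 What the autoencoders estimate

**Theorem 1.** *There are $\sigma_0,C>0$, depending only on $\mathcal M$, with the following property. For every probability measure $\mu$, every $0<\sigma\le\sigma_0$, and every $C^1$ map $r$ with $F_\sigma(r)<\infty$,*

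$$\|s_r-u_\sigma\|\le C\sigma^3\|Du_\sigma\|+C\sigma^{-2}\sqrt{\varepsilon_\sigma(r)}.\tag{5}$$

*Moreover, $\sigma^3\|Du_\sigma\|\le\sqrt m\,\sigma$.*

The map $r$ need not be close or homotopic to the identity, and the curvature may have either sign. The bound is accurate enough to transfer both upper and lower error estimates from $u_\sigma$ to $s_r$.

**Theorem 2.** *Fix any probability measure $\mu$. Let $r_\sigma$ be $C^1$ maps with $\varepsilon_\sigma(r_\sigma)=o(\sigma^4)$ as $\sigma\to0$, and write $s_\sigma=s_{r_\sigma}$.*

*(a) If $\mu$ has a generalized score $H$, then $\|s_\sigma-H\|\to0$. Otherwise $\|s_\sigma\|\to\infty$.*

*Suppose now that $H$ exists and that $\varepsilon_\sigma(r_\sigma)=o(\sigma^8)$.*

*(b) For $0<\theta<2$, we have $\|s_\sigma-H\|=O(\sigma^\theta)$ if and only if $\|\mathbf 1_{(\Lambda,\infty)}(\mathcal J)H\|=O(\Lambda^{-\theta/2})$ as $\Lambda\to\infty$.*

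*(c) We have $\|s_\sigma-H\|=O(\sigma^2)$ if and only if $H\in\operatorname{Dom}\mathcal J$. In that case*

$$s_\sigma=H-\sigma^2\mathcal JH+o(\sigma^2)\quad\text{in }L^2(\mu).\tag{6}$$

*In particular, the error is $o(\sigma^2)$ exactly when $\mathcal JH=0$.*

For smooth data we also obtain pointwise statements. Below, a *smooth distribution on $N$* is a measure $p\,\mathrm{vol}_N$, where $N\subseteq\mathcal M$ is a smooth compact embedded submanifold without boundary, of dimension $k\ge1$, and $p$ is smooth and positive. We write $h=\operatorname{tr}\mathrm{II}$ for the mean curvature vector of $N$. The case $N=\mathcal M$, where $h=0$, is allowed if $\mathcal M$ is compact.

**Theorem 3.** *Let $\mu$ be a smooth distribution on $N$. Then $H=\nabla^N\log p+h$, and the following hold for small $\sigma$.*

*(a) The GRCAE has a smooth global minimizer, and all global minimizers agree on $N$. There are smooth fields $H_0=H,\ H_1=-\mathcal JH,\ H_2,\dots$ along $N$ such that, for all $q\ge1$ and $j\ge0$,*

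$$s_\sigma=\sum_{i<q}\sigma^{2i}H_i+O(\sigma^{2q})\quad\text{in }C^j(N).\tag{7}$$

*(b) There is $c>0$ such that every GDAE minimizer $r$ satisfies*

$$s_r(y)=\nabla^N\log p(x)+\tfrac12h(x)+O(\sigma^2)\tag{8}$$

*uniformly over $x\in N$ and $y\in B(x,\sigma^4)\setminus Z$, for a set $Z$ of volume at most $e^{-c/\sigma^2}$. Vectors at $x$ and $y$ are compared by parallel transport. If $N=\mathcal M$, then $Z$ is a null set.*

Part (b) uses small balls because a GDAE minimizer is determined only almost everywhere, and $N$ may have volume zero. It carries a known Euclidean calculation (Coifman & Lafon, 2006; Chen et al., 2026, Theorem 3.4) over to the GDAE, and we include it for comparison with (a).

The three theorems are proved in Appendices C, D, and E.

## 4 Case studies

The values of $P$ and $H$ used here are verified in Appendix A.2.

### 4.1 Densities of finite Fisher information

Let $\mu=p\,\mathrm{vol}$ with $p\in W^{1,1}_{\rm loc}$ and $\int_{\{p>0\}}|\nabla p|^2/p\,d\mathrm{vol}<\infty$. Then $P=I$ and $H=\nabla p/p$. By Theorem 2(a), the GRCAE recovers the score even if $p$ vanishes, is unbounded, or is discontinuous.

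If $p$ is smooth and positive and $H\in\operatorname{Dom}\mathcal J$, the Bochner formula gives the bias in (6) as

$$-\mathcal JH=\nabla\big(\Delta\log p+\tfrac12|\nabla\log p|^2\big)+2\operatorname{Ric}(\nabla\log p).$$

For the von Mises–Fisher density $p\propto e^{\langle b,x\rangle}$ on $\mathrm S^m$, Theorem 3 then yields

$$s_\sigma=\big(1+\sigma^2(m-2-\langle b,x\rangle)\big)\nabla\log p+O(\sigma^4).$$

### 4.2 The smoothness needed for each rate

Let $\mathcal M$ be compact and $\log p$ Lipschitz. Then $\mathcal J=\nabla^*\nabla-\nabla_H-\operatorname{Ric}$ has bounded lower-order coefficients, so its domain is $W^{2,2}$ by elliptic regularity. Hence **(2) holds in mean square for the GRCAE if and only if $\log p\in W^{3,2}$.**

The condition in Theorem 2(b) describes the interpolation space $(L^2,W^{2,2})_{\theta/2,\infty}=B^\theta_{2,\infty}$ (Triebel, 1992). The rate $O(\sigma^\theta)$ is therefore equivalent to $\log p\in B^{1+\theta}_{2,\infty}$.

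For a smooth distribution, Richardson extrapolation of (7) gives any order of accuracy from $q$ autoencoders:

$$\sum_{i=1}^q(-1)^{i-1}\binom qi s_{\sigma\sqrt i}=H+O(\sigma^{2q})\quad\text{uniformly on }N.$$

### 4.3 Submanifolds, unions, and boundaries

By Theorem 3, the two autoencoders have the same limit exactly when $N$ is a minimal submanifold. Used together, they separate the density from the geometry without knowledge of $N$ or its dimension. With the residuals evaluated as in that theorem,

$$2s^{\rm GDAE}-s^{\rm GRCAE}=\nabla^N\log p+O(\sigma^2),\qquad 2\big(s^{\rm GRCAE}-s^{\rm GDAE}\big)=h+O(\sigma^2).$$

Theorem 2 also covers a finite mixture $\mu=\sum_i\mu_i$, with $\mu_i=p_i\mathrm{vol}_{N_i}$, of smooth distributions. The $N_i$ may have different dimensions and may intersect in any way. The GRCAE residual converges to

$$H=\sum_i\frac{d\mu_i}{d\mu}\big(\nabla^{N_i}\log p_i+h_i\big).\tag{9}$$

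In contrast, the uniform distribution on a small geodesic ball has no generalized score, so $\|s_\sigma\|\to\infty$.

## 5 Conclusion

Up to a controlled error, the GRCAE performs penalized score matching on the tangent spaces of the data distribution. This identifies its limit and its exact rates for every probability measure on a manifold of bounded geometry. The results concern the population objective, and their constants depend on the manifold. We have treated the GDAE only for smooth distributions, and a characterization like Theorem 2 for that method remains to be found.

# Appendix

Throughout, $t=\sigma^2\le1$ and $t\kappa\le\frac12$. Integrals are taken against $\mu$ unless indicated, and $\|w\|_t^2=\|w\|^2+t\|Dw\|^2$. In Appendices A–D, the positive constants $c,C$ depend only on $\mathcal M$.

## A Mathematical background

### A.1 Sobolev calculus for a measure

The space $\mathcal K$ is closed. If $(f_n,\nabla f_n)\to(0,\xi)$ and $\psi\in C_c^1$, then $(\psi f_n,\nabla(\psi f_n))\to(0,\psi\xi)$. So $\mathcal K$ is stable under multiplication by $C_c^1$ functions and, by approximation, by bounded Borel functions. The orthogonal projection onto $\mathcal K$ thus commutes with these multiplications. It is therefore given by a measurable field of orthogonal projections, which is $I-P$.

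**Lemma 1.** *The operator $D$ is closable. If $v\in W$ and $B$ is an $L^2$ field of endomorphisms with $BP=0$, then there are $C_c^1$ fields $v_n$ with $(v_n,\nabla v_n)\to(v,Dv+B)$ in $L^2(\mu)$.*

*Proof.* Let $\Gamma$ be the closure of the graph of the scalar gradient. For $f\in C_c^1$ it contains $(0,(I-P)\nabla f)$, and hence $(f,Df)$. If $(f_n,Df_n)\to(0,\xi)$, then $\xi\in\mathcal K$ and $\xi=P\xi$, so $\xi=0$. For vector fields with $(v_n,Dv_n)\to(0,A)$, apply this to $\langle v_n,X\rangle$. We get $A^*X=0$ for every $C_c^1$ field $X$, so $A=0$.

Let $\Gamma'$ be the closure of the graph of $\nabla$ on $C_c^1$ fields. Using the fields $f_nX$, we see that $\Gamma'$ contains $(0,X\otimes\xi)$ for all $\xi\in\mathcal K$. By local frames and a partition of unity, it contains $(0,B)$ whenever $BP=0$. Hence it contains $(v,Dv)$ for $v\in C_c^1$, and then for all $v\in W$. ∎

We use three rules, each obtained by approximation and dominated convergence.

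1. If a radial map $\Phi(v)=\varphi(|v|)v/|v|$ is $C^1$ with bounded derivative, then $\Phi(v)\in W$ and $D\Phi(v)=\Phi'(v)Dv$ for $v\in W$. The same holds for radial scalar functions. No further term appears, because radial maps commute with parallel transport.
2. The product rule holds for bounded elements of $W$.
3. A $C^1$ function or field that lies in $L^2(\mu)$ together with its derivative belongs to $W$. The necessary cutoffs exist because $\mathcal M$ is complete.

### A.2 Verification of the examples

Let $\mu=p\,\mathrm{vol}$ have finite Fisher information, and let $(f_n,\nabla f_n)\to(0,\xi)$. For every $C_c^1$ field $X$,

$$\int\langle\xi,X\rangle=-\lim_n\int f_n\big(\operatorname{div}X+\langle X,\nabla p/p\rangle\big)=0.$$

So $P=I$, and integration by parts gives $H=\nabla p/p$.

For the uniform distribution on a ball, the same argument with $X$ supported in the interior gives $P=I$. Interior test fields in (3) would force $H=0$. But the left side of (3) is a boundary flux, which is not always zero, so $H$ does not exist.

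For the mixture in Section 4.3, integrate by parts on $N_i$ against tangent fields $X$. This shows that each $\xi\in\mathcal K$ is normal to $N_i$ at $\mu_i$-almost every point. Conversely, let $f\in C_c^1$ vanish on $N_i$, and let $\psi\in C_c^1(\mathbb R)$ satisfy $\psi(0)=0$ and $\psi'(0)=1$. The functions $\psi(nf)/n$ show that $\mathbf 1_{\{f=0\}}\nabla f\in\mathcal K$. Thus $P$ is the projection onto $TN_i$ at $\mu_i$-almost every point. The first variation formula

$$\int\operatorname{div}_{N_i}\phi\,d\mu_i=-\int\langle\nabla^{N_i}\log p_i+h_i,\phi\rangle\,d\mu_i$$

now gives (9). With a single component, it gives the value of $H$ in Theorem 3.

## B The GRCAE objective in terms of displacement fields

### B.1 Expansion of the integrand

For $z\in T_x\mathcal M$, write the Jacobi equation along $\tau\mapsto\operatorname{Exp}_x(\tau z)$ in a parallel frame. Let $J_0(z)$ and $J_1(z)$ be the values at $\tau=1$ of its matrix solutions with initial data $(I,0)$ and $(0,I)$. For a $C^1$ field $z$, the differential of $x\mapsto\operatorname{Exp}_xz(x)$ is $J_0(z)+J_1(z)\nabla z$, up to parallel transport.

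By bounded geometry, there is $\ell_0\le1$, smaller than the injectivity radius, with the following properties. For $|z|\le\ell_0$, the maps $J_0,J_1,J_1^{-1}$ and their $z$-derivatives are bounded uniformly in $x$. For $\operatorname{dist}(x,y)\le\ell_0$, the first derivatives of $\operatorname{Log}_xy$ are uniformly bounded. The Jacobi equation gives

$$J_0=I-\tfrac12R(\cdot,z)z+O(|z|^3),\qquad J_1=I+O(|z|^2).$$

For $A=AP$, define $L$ and $n$ by

$$\begin{aligned}L(z,A)&=|z|^2+t|J_0(z)P+J_1(z)A|^2\\&=|z|^2+t\big(|P+A|^2-\langle\operatorname{Ric}_\mu z,z\rangle+n(z,A)\big).\end{aligned}\tag{10}$$

Then $n$ is a quadratic polynomial in $A$. Its constant coefficient vanishes to third order at $z=0$, and its other coefficients vanish to second order. Consequently,

$$|\partial_zn|\le C\big(|z|^2+|z||A|+|z||A|^2\big),\qquad|\partial_An|\le C|z|^2(1+|A|),\tag{11}$$

$$|\partial_z^2n|\le C(1+|A|^2),\quad|\partial_z\partial_An|\le C|z|(1+|A|),\quad|\partial_A^2n|\le C|z|^2.\tag{12}$$

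For $a\in W$ with $|a|\le\ell_0/2$ and bounded $w\in W$, put

$$\mathcal L(a)=\int L(a,Da),\qquad\mathcal L'(a)w=\int\big(\partial_zL(a,Da)\,w+\partial_AL(a,Da)\,Dw\big).$$

### B.2 Upper and lower bounds

**Lemma 2.** *If $a\in W$ and $|a|\le\ell_0/2$, then $\inf F_\sigma\le\mathcal L(a)$.*

*Proof.* Apply Lemma 1 with $B=-J_1(a)^{-1}J_0(a)(I-P)$. This gives $a_n\in C_c^1$ with $(a_n,\nabla a_n)\to(a,Da+B)$ in $L^2$ and, along a subsequence, almost everywhere. Compose $a_n$ with a smooth radial truncation that fixes the ball of radius $3\ell_0/4$. The convergence is preserved, and we may assume $|a_n|\le\ell_0$. Then

$$J_0(a_n)+J_1(a_n)\nabla a_n\to J_0(a)P+J_1(a)Da\quad\text{in }L^2,$$

so $F_\sigma(\operatorname{Exp}a_n)\to\mathcal L(a)$. ∎

The next lemma replaces convexity. It holds for all maps $r$, including those that cross the cut locus.

**Lemma 3.** *There is $\ell\in(0,\ell_0/3)$, depending only on $\mathcal M$, with the following property. Let $a\in W$ satisfy $|a|\le\ell/20$, let $F_\sigma(r)<\infty$, and put $e(x)=\operatorname{Log}_xr(x)-a(x)$. Then there are a bounded field $w\in W$ and a function $g\in W$ with*

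$$|w|\le C|e|,\qquad0\le g\le\min(1,C|e|^2),\qquad|Dg|\le C\sqrt g\,|Dw|,\tag{13}$$

*such that*

$$F_\sigma(r)\ge\mathcal L(a)+\mathcal L'(a)w+c\big(\|e\|^2+t\|Dw\|^2\big)-Ct\int g\,(1+|Da|^2).\tag{14}$$

*Proof.* Write $d(x)=\operatorname{dist}(x,r(x))$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\ell]$ and to $0$ on $[2\ell,\infty)$. Define

$$z=\chi(d)\operatorname{Log}r,\qquad w=z-a,\qquad g=1-\chi(2d)\big(1-16|w|^2/\ell^2\big)_+^2.$$

Both $z$ and $\chi(2d)$ are bounded and $C^1$, with derivatives at most $C(1+|dr|)$. Hence $w,g\in W$. Also $|w|\le3\ell$. Put $A=Da$ and $B=Dw$.

Where $\ell/2\le d\le\ell$ we have $|w|>\ell/4$, so the last factor in $g$ vanishes together with its derivative. On $\{d\le\ell\}$ it follows that

$$w=e,\qquad c|w|^2\le g\le C|w|^2,\qquad|Dg|\le C|w||B|.$$

On $\{d>\ell\}$ we have $g=1$, $Dg=0$, and $d/2\le|e|\le2d$. This proves (13).

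For (14), we bound the following quantity pointwise:

$$T=d^2+t|dr|^2-L(a,A)-\partial_zL(a,A)w-\partial_AL(a,A)B.$$

*Case $d\le\ell$.* Here $d^2+t|dr|^2\ge d^2+t|dr\,P|^2=L(a+w,A+B)$. For $\tau\in[0,1]$ we have $|a+\tau w|\le\ell$, and $|w|\le2\ell$. By (12) and Young's inequality,

$$\Big|\frac{d^2}{d\tau^2}n(a+\tau w,A+\tau B)\Big|\le C_1(1+|A|^2)|w|^2+C_1\ell^2|B|^2,$$

where $C_1$ does not depend on $\ell$. Fix $\ell$ so that $C_1\ell^2\le1$. Taylor's formula applied to (10) gives

$$T\ge|e|^2+\tfrac t2|B|^2-Ct\,g\,(1+|A|^2).$$

*Case $d>\ell$.* Here $|a|^2+2|a||w|\le\ell^2/2\le d^2/2$. The other terms subtracted in $T$ total at most $Ct(1+|A|^2)+Ct(1+|A|)|B|$. From $|B|\le C(1+|dr|)+|A|$ we get $|dr|^2\ge c|B|^2-C(1+|A|^2)$. Young's inequality and $g=1$ then give

$$T\ge\tfrac18|e|^2+ct|B|^2-Ct\,g\,(1+|A|^2).$$

Integrating the two bounds proves (14). ∎

## C Proof of Theorem 1

### C.1 Estimates for the linear problem

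Put $v=tu_\sigma$, $b=\|Dv\|$, and $\eta=\sigma^3b$. The Euler–Lagrange equation of (4) is

$$\int\big(\langle v-t\operatorname{Ric}_\mu v,\phi\rangle+t\langle P+Dv,D\phi\rangle\big)=0\qquad(\phi\in W).\tag{15}$$

Taking $\phi=v$ gives $b\le\sqrt m$, which is the last assertion of Theorem 1.

The forcing term $P$ in (15) is bounded for every $\mu$. This yields higher moments of $v$ without any Sobolev inequality for $\mu$.

**Lemma 4.** *For $j=1,2$,*

$$\int|v|^{2j+2}+t\int|v|^{2j}|Dv|^2\le Ct^{j+1}b^2.\tag{16}$$

*Proof.* Let $\lambda=|v|(1+|v|^2/\Lambda^2)^{-1/2}$ and $\Phi(v)=\lambda^{2j}v$. The derivative $\Phi'(v)$ is symmetric, with eigenvalues in $[\lambda^{2j},(2j+1)\lambda^{2j}]$. Test (15) with $\Phi(v)$. Using $\lambda\le|v|$ and the Cauchy–Schwarz inequality, we get

$$X_j:=\int\lambda^{2j}\big(|v|^2+t|Dv|^2\big)\le Ct\int\lambda^{2j}|Dv|\le Ct\,X_j^{1/2}\Big(\int\lambda^{2j-2}|Dv|^2\Big)^{1/2}.$$

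Each $X_j$ is finite because $\lambda\le\Lambda$. Therefore $X_1\le Ct^2b^2$ and $X_2\le CtX_1$. Let $\Lambda\to\infty$. ∎

We now truncate $v$. For $0<\delta\le\ell/20$, choose a smooth $\varphi_0:[0,\infty)\to[0,\delta]$ with $0\le\varphi_0'\le1$ and $\varphi_0(\tau)=\tau$ for $\tau\le\delta/2$. Set

$$a=\Phi_0(v)=\varphi_0(|v|)\,v/|v|,\qquad\Omega=\{|v|>\delta/2\}.$$

Then $0\le\Phi_0'\le I$, $|a|\le\min(|v|,\delta)$, and $|Da|\le|Dv|$. Outside $\Omega$ we have $(a,Da)=(v,Dv)$. By (16) with $j=2$,

$$\|a-v\|_t^2\le\int_\Omega\big(|v|^2+t|Dv|^2\big)\le C\delta^{-4}\eta^2.\tag{17}$$

Terms quadratic in $Da$ need a separate argument, since $Da$ is only known to be square integrable.

**Lemma 5.** *(i) For every bounded $w\in W$,*

$$t\int|a||Da|^2|w|\le C\eta\|w\|_t.$$

*(ii) If $g\in W$, $0\le g\le1$, and $|Dg|\le\sqrt g\,G$ with $G\in L^2(\mu)$, then*

$$\int g|Da|^2\le(2m+1)\int g+6\delta^2\|G\|^2+\int_\Omega|Dv|^2.$$

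*Proof.* Let $\Phi(v)=\varphi(|v|)v/|v|$, with $\varphi\ge0$, be bounded and $C^1$ with bounded derivative. Let $g\in W$ be bounded and nonnegative. Test (15) with $g\Phi(v)$ and discard the nonnegative zeroth-order term:

$$\int g\langle\Phi'(v)Dv,Dv\rangle\le\sqrt m\int g|\Phi'(v)Dv|+\int\varphi(|v|)(1+|Dv|)|Dg|.\tag{18}$$

(i) Take $\varphi=\varphi_0^2$. The radial and tangential eigenvalues of $\Phi'$ are $2\varphi_0\varphi_0'$ and $\varphi_0^2/|v|$. Those of $\Phi_0'$ are $\varphi_0'$ and $\varphi_0/|v|$, and they lie in $[0,1]$. Hence

$$\langle\Phi'Dv,Dv\rangle\ge|a||Da|^2,\qquad|\Phi'Dv|\le2|v||Dv|.$$

Use $g=(|w|^2+\tau^2)^{1/2}$, for which $|Dg|\le|Dw|$, and let $\tau\to0$. By (16),

$$\int|a||Da|^2|w|\le C\int|v||Dv||w|+\int|v|^2(1+|Dv|)|Dw|\le C\sigma b\|w\|+Ctb\|Dw\|.$$

Multiplying by $t$ gives (i).

(ii) Take $\varphi=\varphi_0$. Then $\Phi'Dv=Da$ and $\langle\Phi'Dv,Dv\rangle\ge|Da|^2$. Since $|Dv|\le|Da|+\mathbf 1_\Omega|Dv|$, inequality (18) gives

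$$\begin{aligned}\int g|Da|^2&\le\sqrt m\int g|Da|+\delta\int\sqrt g\,G\big(1+|Da|+\mathbf 1_\Omega|Dv|\big)\\&\le\tfrac12\int g|Da|^2+\big(m+\tfrac14\big)\int g+3\delta^2\|G\|^2+\tfrac14\int_\Omega|Dv|^2.\end{aligned}$$

Rearranging gives (ii). ∎

**Lemma 6.** *For every bounded $w\in W$, we have $|\mathcal L'(a)w|\le C\delta^{-2}\eta\|w\|_t$.*

*Proof.* Differentiate (10) and subtract twice (15) with $\phi=w$. By (11),

$$|\mathcal L'(a)w|\le C\|a-v\|_t\|w\|_t+Ct\int\Big[\big(|a|^2+|a||Da|+|a||Da|^2\big)|w|+|a|^2(1+|Da|)|Dw|\Big].$$

The first term is controlled by (17), and the term containing $|Da|^2$ by Lemma 5(i). By (16), the remaining terms are at most

$$Ct(tb+\sigma b)\|w\|+Ct^2b\|Dw\|\le C\eta\|w\|_t.\qquad∎$$

### C.2 Proof of Theorem 1

Apply Lemma 3 to $a$ and $r$, obtaining $e$, $w$, and $g$. By (13), Lemma 5(ii) applies with $G=C|Dw|$. Together with (17), it gives

$$t\int g(1+|Da|^2)\le Ct\|e\|^2+C\delta^2t\|Dw\|^2+C\delta^{-4}\eta^2.$$

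Put $Q^2=\|e\|^2+t\|Dw\|^2$, so that $\|w\|_t\le CQ$. Lemmas 2, 3, and 6 yield

$$\varepsilon_\sigma(r)\ge F_\sigma(r)-\mathcal L(a)\ge(c-Ct-C\delta^2)Q^2-C\delta^{-2}\eta Q-C\delta^{-4}\eta^2.$$

The constants do not depend on $\delta$, $t$, $\mu$, or $r$. Fix $\delta$ and $\sigma_0$ so that $C\sigma_0^2+C\delta^2\le c/2$. Young's inequality gives $Q^2\le C(\varepsilon_\sigma(r)+\eta^2)$. By (17),

$$\|\operatorname{Log}r-v\|\le\|e\|+\|a-v\|\le C\big(\sqrt{\varepsilon_\sigma(r)}+\eta\big).$$

Dividing by $t$ and using $\eta/t=\sigma^3\|Du_\sigma\|$ gives (5). ∎

## D Proof of Theorem 2

**Part (a).** By Theorem 1, $\|s_\sigma-u_\sigma\|\to0$. If $H$ exists, then (3) and (15) give $u_\sigma=(I+t\mathcal J)^{-1}H$, which tends to $H$ by the spectral theorem.

Suppose instead that $\|u_\sigma\|$ is bounded along some sequence $\sigma\to0$. Pass to a subsequence with $u_\sigma\rightharpoonup u$. Then $v=tu_\sigma\to0$ and $\|Dv\|\le\sqrt m$. The graph of $D$ is weakly closed, so $Dv\rightharpoonup0$. Dividing (15) by $t$ and passing to the limit shows that $u$ satisfies (3). So if $H$ does not exist, then $\|u_\sigma\|\to\infty$.

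**Parts (b) and (c).** Put $\omega=\|u_\sigma-H\|$. Since $\|u_\sigma\|\le2\|H\|$,

$$t\|Du_\sigma\|^2=\int\langle H-u_\sigma+t\operatorname{Ric}_\mu u_\sigma,u_\sigma\rangle\le C\|H\|\,(\omega+t\|H\|).$$

Multiplying by $t$ and taking square roots gives $t\|Du_\sigma\|\le C(\omega+t\|H\|)$. Theorem 1 now implies

$$\|s_\sigma-u_\sigma\|\le C\sigma\omega+o(\sigma^2),\qquad\|s_\sigma-H\|=(1+O(\sigma))\,\omega+o(\sigma^2).\tag{19}$$

It remains to determine the rate of $\omega$. Let $\nu$ be the spectral measure of $H$ for $\mathcal J$. Then

$$\omega^2=\int\Big(\frac{t\lambda}{1+t\lambda}\Big)^2d\nu(\lambda),\qquad\tfrac14\nu\big((1/t,\infty)\big)\le\omega^2\le\int\min(1,4t^2\lambda^2)\,d\nu(\lambda).$$

The lower bound shows that $\omega^2=O(t^\theta)$ forces $\nu((\Lambda,\infty))=O(\Lambda^{-\theta})$. For $\theta<2$, the converse follows by summing the upper bound over dyadic intervals. This proves (b).

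If $\omega=O(t)$, Fatou's lemma gives $\int\lambda^2d\nu<\infty$, that is, $H\in\operatorname{Dom}\mathcal J$. Conversely, if $H\in\operatorname{Dom}\mathcal J$, then

$$(u_\sigma-H)/t=-(I+t\mathcal J)^{-1}\mathcal JH\to-\mathcal JH.$$

With (19), this proves (c). ∎

## E Proof of Theorem 3

Constants may now depend on $N$ and $p$. By Appendix A.2, $W$ is the space of $W^{1,2}$ sections of $T\mathcal M|_N$, and $D$ is covariant differentiation along $N$. The operator $\mathcal A=D^*D$ is elliptic with smooth coefficients.

### E.1 The global minimizers of the GRCAE

*A critical point.* The second-order part of the Euler–Lagrange expression of $\frac12\mathcal L$ is $tJ_1(a)^*J_1(a)\mathcal Aa$. The Gauss lemma gives $J_1(a)^*J_1(a)a=a$. After multiplication by $(J_1^*J_1)^{-1}$, the Euler–Lagrange equation therefore reads

$$a+t\mathcal Aa=tf(x,a,Da),\tag{20}$$

where $f$ is smooth and does not depend on $t$. In (10), $n$ vanishes to third order jointly in $(z,A)$. Hence

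$$f(x,z,A)=H+\operatorname{Ric}_\mu z+O(|z|^2+|A|^2).\tag{21}$$

Equip $W^{j,2}$ with the equivalent norm $\|(I+\mathcal A)^{j/2}\cdot\|$. For an integer $j>k/2+1$, the space $W^{j-1,2}$ is an algebra. So $a\mapsto f(x,a,Da)$ is bounded and Lipschitz from a small closed ball of $W^{j,2}$ into $W^{j-1,2}$. The operator $t(I+t\mathcal A)^{-1}:W^{j-1,2}\to W^{j,2}$ has norm at most

$$\sup_{\lambda\ge0}\frac{t\sqrt{1+\lambda}}{1+t\lambda}\le\sigma.$$

For small $\sigma$, the contraction principle gives a unique solution $a$ of (20) in that ball, and its norm is $O(\sigma)$. It is smooth by elliptic regularity. By uniqueness, the solutions for different $j$ coincide once $\sigma$ is small. Thus $a\to0$ in every $C^j$.

Rewrite (20) as $a=t(f(x,a,Da)-\mathcal Aa)$. This first gives $a=O(t)$ in every $C^j$. Inserting an expansion with remainder $O(t^q)$ on the right gives one with remainder $O(t^{q+1})$. So $a$ has a full expansion in powers of $t$ in every $C^j$. By (21), it begins with $a=tH-t^2\mathcal JH+O(t^3)$.

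*Global minimality.* For small $\sigma$ we have $|a|\le\ell/20$, $|Da|\le1$, and $\mathcal L'(a)=0$. For every $r$ with $F_\sigma(r)<\infty$, Lemma 3 gives

$$F_\sigma(r)\ge\mathcal L(a)+(c-Ct)\|\operatorname{Log}r-a\|^2.$$

Using a tubular neighborhood, extend $a$ to a smooth compactly supported field $\tilde a$ whose normal derivative along $N$ is $-J_1(a)^{-1}J_0(a)(I-P)$. Then $F_\sigma(\operatorname{Exp}\tilde a)=\mathcal L(a)$. So $\operatorname{Exp}\tilde a$ is a global minimizer. Every global minimizer equals $\operatorname{Exp}a$ almost everywhere on $N$, and everywhere on $N$ by continuity. Since $s_\sigma=a/t$ on $N$, part (a) follows. ∎

### E.2 The global minimizers of the GDAE

*The posterior.* Fix a small radius $\ell_1$. For small $t$, we have $\Pr(|\xi|>\ell_1)\le e^{-2c/t}$. Let $\beta$ be the density of the absolutely continuous part of $\Pr(Y\in\cdot\,,\,|\xi|>\ell_1)$. By Markov's inequality, $Z=\{\beta>e^{-c/t}\}$ has volume at most $e^{-c/t}$. We add to $Z$ a null set carrying any singular part, and the null set of points near $N$ at which $r(y)$ fails to minimize the conditional risk.

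If $N=\mathcal M$, invariance of the Liouville measure under the geodesic flow gives $\beta\le(\max p)\Pr(|\xi|>\ell_1)$. In that case $Z$ is null for small $t$.

Let $x\in N$ and $y\in B(x,t^2)\setminus Z$. The event $|\xi|\le\ell_1$ contributes at least a constant times $\sigma^{k-m}$ to the density of $Y$ at $y$. The posterior of $X$ is therefore $(1-\alpha)\pi_y+\alpha\pi_y'$, where $\alpha\le Ce^{-c/t}$, $\pi_y'$ is a probability measure on $N$, and

$$\pi_y(dx')\propto\mathbf 1_{\{\operatorname{dist}(x',y)\le\ell_1\}}\,e^{-\operatorname{dist}(x',y)^2/2t}\,\Theta(x',y)^{-1}p(x')\,\mathrm{vol}_N(dx').$$

Here $\Theta(x',y)=1+O(\operatorname{dist}(x',y)^2)$ is the Jacobian of the exponential map, which is smooth on this range.

*Its moments.* First let $y=x$, and write $x'=\operatorname{Exp}_x^Nu$. We have the smooth expansions

$$\operatorname{Log}_xx'=u+\tfrac12\mathrm{II}(u,u)+O(|u|^3),\qquad\operatorname{dist}(x,x')^2=|u|^2+O(|u|^4),$$

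$$\Theta^{-1}p\,d\mathrm{vol}_N=p(x)\big(1+\langle\nabla^N\log p(x),u\rangle+O(|u|^2)\big)\,du.$$

Rescale $u$ by $\sigma$ and apply Laplace's method. In the first moment, the terms of orders $\sigma$ and $\sigma^3$ are odd polynomials against a Gaussian, and they integrate to zero. This gives

$$\bar z:=\int\operatorname{Log}_yx'\,d\pi_y=t\big(\nabla^N\log p+\tfrac12h\big)(x)+O(t^2),\qquad\int\operatorname{dist}(y,x')^2d\pi_y=O(t).\tag{22}$$

Now move $y$ a distance at most $t^2$ from $x$. The vector $\operatorname{Log}_yx'$ changes by $O(t^2)$, and the weight changes by a factor $1+O(t|u|+t^2)$. The effect of moving the cutoff is exponentially small. Since $|u|^2$ has mean $O(t)$, (22) remains valid. All bounds are uniform because $N$ is compact.

*The Fréchet mean.* Put $\Psi(z)=\int\operatorname{dist}(\operatorname{Exp}_yz,x')^2d\pi_y$ and $z_*=\operatorname{Log}_yr(y)$. Optimality of $r(y)$ and boundedness of $N$ give

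$$\Psi(z_*)\le\Psi(z)+C\alpha\qquad(|z|\le1).$$

With $z=0$, the triangle inequality and (22) give $|z_*|=O(\sigma)$.

For small $z$ and $z'$, the function $\operatorname{dist}(\operatorname{Exp}_yz,\operatorname{Exp}_yz')^2-|z-z'|^2$ is smooth. It vanishes at $z'=0$ together with its $z'$-gradient, so its Hessian in $z$ is $O(|z'|^2)$. By (22), $\nabla^2\Psi=2I+O(t)$ on a fixed ball about the origin. Since $\nabla\Psi(0)=-2\bar z$ and $\bar z=O(t)$, we get $\nabla\Psi(\bar z)=O(t^2)$. Therefore

$$C\alpha\ge\Psi(z_*)-\Psi(\bar z)\ge\tfrac12|z_*-\bar z|^2-Ct^2|z_*-\bar z|.$$

Hence $z_*=\bar z+O(t^2)$. Dividing by $t$ and using (22) gives (8). ∎
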